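# Price-limited Cobweb Negotiation for Many Agents and Periods in Zero Marginal-cost Microgrids with Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Henriquez-Auba, Poolla and Callaway proposed a peer-to-peer (P2P) negotiation for renewable microgrids and proved that it reaches the social optimum for two agents and one period. We show that their iteration can fail with a third agent or a second period, and we remove both restrictions by moving its step limit from quantities to prices. We assume price-taking agents whose marginal utilities decrease strictly to zero. Our main results are 1) for $N$ agents, $T$ periods and lossless batteries, a negotiation that stops with feasible trades within $\varepsilon$ of optimal trades and leaves no agent worse off, 2) a bound of $O(\log(NTG/\mu\varepsilon))$ rounds when utilities are $\mu$-strongly concave and marginal utilities are at most $G$, with $2T$ more rounds if battery ratings vary in time, 3) the same guarantees for lossy batteries, with accuracy measured in consumption, if agents post their physical constraints, and 4) a lower bound of $\Omega(\log(G/\mu\varepsilon))$ rounds for deterministic negotiations of this type, already with three agents and one period. Utility functions are never disclosed, but the price-setting agent learns what each peer can physically supply.

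## Nomenclature

*Sets and indices*

- $\mathcal C$: the $N\ge2$ agents, indexed by $n$.
- $v$: the agent that sets prices (the $\pi$-agent).
- $\mathcal U=\mathcal C\setminus\{v\}$: agents that reply with quantities ($q$-agents), indexed by $k$.
- $t\in\{1,\dots,T\}$: periods of unit length.
- $Y_n$, $Y$: export set of agent $n$, and the sum of these sets.

*Variables*

- $d_{n,t}$, $y_{n,t}$: consumption and net supply of agent $n$.
- $q_{n,t}=d_{n,t}-y_{n,t}$: energy received by agent $n$.
- $\pi_t$, $\delta$: price, and a bound on its logarithmic error.

*Parameters*

- $G$: largest marginal utility at zero consumption.
- $E$: largest total supply possible in one period.
- $\varepsilon$: tolerance.

*Notation:* Vector inequalities are entrywise, as are the maximum $\vee$, the minimum $\wedge$ and the positive part $(\cdot)^+$. Two positive price vectors are *within $\delta$* of each other if $|\ln(\pi_t/\pi'_t)|\le\delta$ for all $t$.

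## I. Introduction

In a microgrid supplied by solar panels and batteries, prices reflect the value of scarce energy to its consumers. That value is private, so prices must be found by interaction. Lee *et al.* [1] observed that even an optimal price does not determine battery schedules, and proposed a negotiation based on the cobweb model. One agent quotes prices, and the others request quantities subject to a shrinking step limit. Their main result [1, Theorem 6] is that this *bounded cobweb iteration* ends within $\varepsilon$ of the optimal trade for two agents and one period. It gives no bound on the number of rounds. Larger cases, including all those in which storage shifts energy, were studied by simulation. There the number of iterations grew with the number of agents, the horizon and the storage capacity.

Later analyses of local energy markets cover more general settings. Huang *et al.* [2] prove finite convergence of a price search that clears one interval at a time. Innocenti Uccini *et al.* [3] prove convergence of a splitting method with learned corrections. Fakourifard *et al.* [4] treat storage and network limits, and obtain error $O(1/L)$ after $L$ iterations with feasibility reached in the limit. For high accuracy, the benchmark is a cutting-plane search over prices, which takes on the order of $T\log(1/\varepsilon)$ announcements [5]. For indivisible goods that are gross substitutes, Paes Leme and Wong [6] use a number of aggregate demand queries nearly linear in the number of goods. Rates for tâtonnement such as [7] rest on elasticity bounds, which the discontinuous response of a battery violates. We know of no earlier negotiation with storage and private utilities whose number of rounds is logarithmic in both $T$ and $1/\varepsilon$.

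Our approach draws on submodular optimization. The polymatroid structure of lossless storage is known [8], [9]. Hochbaum [10] and Chambolle and Darbon [11] minimize a separable convex function plus a cut penalty by searching all coordinates simultaneously. Our Lemma 2 is a multiplicative form of that idea which also covers losses, and it is proved by a lattice comparison in the style of Topkis [12]. Lemma 5 is a standard proximity argument, as in [13]. Storage parameters have been fitted to observed price responses in [14], whereas we need exact recovery from a few chosen prices.

The main contributions are:

(1) In Section III, we show that neither restriction in [1, Theorem 6] can be dropped for the original iteration. We then give a modified negotiation and prove the conclusion of that theorem for all $N$ and $T$ with lossless storage, under the same assumptions on utilities. No agent ends worse off than without trade.

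(2) For strongly concave utilities and lossless batteries with constant ratings, the number of rounds is logarithmic in $N$, $T$, the curvature and the accuracy. Time-varying ratings cost $2T$ further rounds. Lossy batteries are covered, with accuracy in consumption, if their owners post their constraints (Theorem 6).

(3) In Section IV, we show that the logarithmic bound is optimal among deterministic negotiations of this type, up to a constant factor and an additive term of order $\log(NT)$ (Theorem 7).

## II. Centralized Dispatch and Optimal Prices

In this section we state the model of [1] and the properties of optimal prices that the negotiation uses.

### A. Welfare maximization model

Each agent has solar output $\bar P^s_t\ge0$ and a battery, possibly of size zero. Omitting the agent's index, the battery satisfies

$$
s_t=\theta s_{t-1}+\sigma^-p^-_t-p^+_t/\sigma^+,\qquad 0\le s_t\le S_t,\qquad 0\le p^\pm_t\le P^\pm_t. \tag{1}
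$$

Here $s_0\ge0$ is given, $\theta,\sigma^\pm\in(0,1]$, and we assume that (1) has a solution. The battery is *ideal* if $\theta=\sigma^\pm=1$ and $P^+_t=P^-_t=P_t$, which is the main model of [1]. It is *static* if it is ideal, $P_t\equiv P$, $S_t\equiv S$ and $s_0\le S$.

The agent's *export set* is the polyhedron

$$
Y_n=\{y:\ y\le\bar P^s+p^+-p^-\text{ for some solution of (1)}\}.
$$

Forbidding simultaneous charge and discharge does not change $Y_n$, since netting the two preserves $s$ and does not lower output [1, Appendix A]. Let $Y=\sum_nY_n$ and $E=\max\{y_t:y\in Y,\ 1\le t\le T\}$.

Discharging as early as possible gives the states $a_0=s_0$ and $a_t=(\theta a_{t-1}-P_t^+/\sigma^+)^+$. By induction, $a\le s$ for every solution of (1), so this schedule is feasible. Its export $y^a$ is nonnegative, and hence $0\in Y_n$. It also maximizes total export, because

$$
\sum_t(p_t^+-p_t^-)\le\sigma^+\Big(\theta s_0-(1-\theta)\sum_{1\le t<T}s_t-s_T\Big),
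$$

with equality when $p^-=0$.

Agent $n$ has utility $U_n(d_n)=\sum_tU_{n,t}(d_{n,t})$. We keep the hypotheses of [1, Theorem 6].

**Assumption 1.** *Each marginal utility $g_{n,t}=U'_{n,t}$ is finite, continuous and strictly decreasing on $[0,\infty)$, and tends to zero. Also $E>0$.*

Let $G=\max_{n,t}g_{n,t}(0)$. For $x>0$, the demand $h_{n,t}(x)$ maximizes $U_{n,t}(d)-xd$ over $d\ge0$, and $\varphi_{n,t}(x)$ is the maximum value. The function $h_{n,t}$ is continuous and nonincreasing, is strictly decreasing where positive, and equals $-\varphi'_{n,t}$. Write $D_t(\pi)=\sum_nh_{n,t}(\pi_t)$. The value of a trade is

$$
V_n(q_n)=\max\{U_n(d_n):\ d_n\ge0,\ d_n-q_n\in Y_n\}.
$$

A *dispatch* consists of $d_n\ge0$ and $y_n\in Y_n$ with $\sum_nd_n=\sum_ny_n$. Its trades $q_n=d_n-y_n$ sum to zero and are feasible for every agent. The centralized problem maximizes $\sum_nU_n(d_n)$ over dispatches. Its optimal consumption $d^\star$ is unique by strict concavity, although its optimal trades need not be. Write $D^\star=\sum_nd^\star_n$.

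### B. Structure of optimal prices

For $\pi>0$, define the revenues $R_n(\pi)=\max_{y\in Y_n}\pi\cdot y$ and $R=\sum_nR_n$. They are convex and positively homogeneous. We call $\pi>0$ an *optimal price* if $D(\pi)\in Y$ and $\pi\cdot D(\pi)=R(\pi)$.

**Remark 1.** *An optimal price exists, and $h_n(\pi^\star)=d^\star_n$ for every optimal price $\pi^\star$.*

The constraints are linear, so the balance equation has a Karush–Kuhn–Tucker multiplier. It is positive because $g_{n,t}>0$, and stationarity makes it an optimal price. Conversely, if $\pi^\star$ is an optimal price, then every dispatch satisfies

$$
\sum_nU_n(d_n)-\sum_nU_n(h_n(\pi^\star))\le\pi^\star\cdot\Big(\sum_nd_n-D(\pi^\star)\Big)\le0 .
$$

**Remark 2** (Submodularity of revenue). *For all $\pi,\pi'>0$,*

$$
R(\pi\vee\pi')+R(\pi\wedge\pi')\le R(\pi)+R(\pi'). \tag{2}
$$

By linear programming duality, $R_n(\pi)$ is the minimum over $\nu\in\mathbb R^T$, with $\nu_{T+1}=0$, of

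$$
\pi\cdot\bar P^s+\theta s_0\nu_1+\sum_t\Big[P_t^+(\pi_t-\nu_t/\sigma^+)^++P_t^-(\sigma^-\nu_t-\pi_t)^++S_t(\theta\nu_{t+1}-\nu_t)^+\Big].
$$

Each term is linear, or is a convex function of a difference of nonnegative multiples of two variables. The expression is therefore submodular in $(\pi,\nu)$. Take minimizers $\nu,\nu'$ for $\pi,\pi'$, and use $\nu\vee\nu'$ and $\nu\wedge\nu'$ as candidates for $\pi\vee\pi'$ and $\pi\wedge\pi'$. This proves the inequality for $R_n$, and summing gives (2).

**Remark 3** (Price range). *Let $\underline\pi=\min_tg_{v,t}(E)$ and $\bar\pi\ge G$. Some optimal price lies in $[\underline\pi,\bar\pi]^T$.*

Every optimal price has $h_{v,t}(\pi^\star_t)\le D^\star_t\le E$, so $\pi_t^\star\ge\underline\pi$. Let $c=\bar\pi\mathbf 1$, and let $y^a\ge0$ be the sum of the earliest-discharge exports. Then $R(\pi^\star\vee c)\ge c\cdot y^a=R(c)$, so (2) gives $R(\pi^\star\wedge c)\le R(\pi^\star)$. Demand vanishes at prices of at least $\bar\pi$. Hence $D(\pi^\star\wedge c)=D^\star$ and $(\pi^\star\wedge c)\cdot D^\star=R(\pi^\star)$. Thus $\pi^\star\wedge c$ is an optimal price.

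## III. Peer-to-peer Negotiation with a Step Limit on Price

We first explain why the iteration of [1] must be changed. It starts from zero trade. The $\pi$-agent moves the requested trades along a line toward the last commonly accepted trade until it can serve them, and quotes its marginal utility there. Each $q$-agent then makes a step-limited request. It exits if the request is close to the offer and all agents weakly prefer the offer to no trade.

Both of the following examples have no batteries and apply to every choice of the iteration's parameters.

*Three agents, one period.* All utilities are $\ln(1+d)$. Agents $v$, $1$ and $2$ have solar outputs $1$, $1$ and $4$. The first price is $1/2$, so agent $1$ requests zero and exits. Its optimal trade is $1$. Losses from early exit were observed numerically in [1].

*Two agents, two periods.* Agent $v$ has solar output $(0,2)$ and agent $k$ has none. All utilities are $\ln(1+d)$, except that $U_{k,1}=2\ln(1+d)$. At zero trade the price is $(1,1/3)$, and $k$ requests a positive amount in period $1$. The only point that $v$ can serve on the line from this request to zero is zero itself. Every offer is therefore zero, while the optimal trade is $(0,1)$.

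Our negotiation keeps the two roles and the kinds of message. It puts the step limit on the price, and all agents settle together. A *round* is one message from $v$ to each $q$-agent and one reply. As in [1], agents are price takers. We assume that replies and computations are exact.

*1) Decision of the $q$-agents:* When a price $\pi>0$ is announced, agent $k$ returns any maximizer of $V_k(q_k)-\pi\cdot q_k$. This is problem (11) of [1] with no quantity limit. The reply has the form

$$
q_k=h_k(\pi)-y_k,\qquad y_k\in\arg\max_{y\in Y_k}\pi\cdot y. \tag{3}
$$

We call $\pi$ *generic* if $y_k$ is unique for every $k\in\mathcal U$. Positive multiples of a generic price are generic, and all positive prices outside finitely many hyperplanes are generic. Once $v$ knows the sets $Y_k$, it can choose generic prices and read $h_k(\pi)$ from (3). In the last round, each agent also says whether it prefers a given trade and payment to no trade, as with the signal $\alpha_k$ of [1].

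*2) Decision of the $\pi$-agent:* Given $\pi$, $\delta$ and $b=\sum_{k\in\mathcal U}h_k(\pi)$, agent $v$ computes

$$
x\in\arg\min\Big\{R(x')+\sum_t\varphi_{v,t}(x'_t)-b\cdot x':\ e^{-\delta/2}\pi\le x'\le e^{\delta/2}\pi\Big\}. \tag{4}
$$

By duality, $x$ is the balance multiplier of a utility maximization. In it, $v$ operates the pooled supply $Y$ and serves the consumption $b$. It may buy any shortfall at $e^{\delta/2}\pi$ and sell any surplus at $e^{-\delta/2}\pi$.

*3) Iterative algorithm:* Write $\bar h_{n,t}=\min\{h_{n,t},E\}$. The stopping test is

$$
\delta\le1\quad\text{and}\quad w+13N^3E\sqrt\delta\,\frac{\|\pi\|_1}{\min_t\pi_t}\le\varepsilon, \tag{5}
$$

where

$$
w=\sum_{n,t}\Big[\bar h_{n,t}\big(e^{-\sqrt\delta}\pi_t\big)-\bar h_{n,t}\big(e^{\sqrt\delta}\pi_t\big)\Big].
$$

> **Algorithm 1: Price-limited cobweb iteration.**
>
> **Calibration.** Choose a generic $\zeta\in[1,2]^T$. Starting from $\lambda=\max_tg_{v,t}(0)$, announce $\lambda\zeta$ and double $\lambda$, until two consecutive announcements give the same replies. Let $\bar\pi$ be the last $\lambda$ announced. Obtain the sets $Y_k$, either by Lemma 1 or because they were posted. Choose a generic $\pi\in[\underline\pi,\bar\pi]^T$ and set $\delta=\ln(\bar\pi/\underline\pi)$.
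>
> **Negotiation.** Repeat the following steps.
> 1. Announce $\pi$, $e^{\sqrt\delta}\pi$ and $e^{-\sqrt\delta}\pi$. If (5) holds, go to Settlement.
> 2. Solve (4). Replace $\pi$ by a generic price within $\delta/6$ of $x$, and then replace $\delta$ by $2\delta/3$.
>
> **Settlement.**
> 1. Announce $e^{\delta}\pi$ and $e^{-\delta}\pi$. Among dispatches with $\bar h_n(e^\delta\pi)\le d_n\le\bar h_n(e^{-\delta}\pi)$ for all $n$, choose one that maximizes $\pi\cdot\sum_nd_n$. Let $q_n$ be its trades, and set $\rho=5N\delta E\|\pi\|_1$.
> 2. Ask every agent, including $v$, whether $V_n(q_n)-\pi\cdot q_n-N\rho\ge V_n(0)$.
> 3. If some agent $j$ says yes, execute the trades at price $\pi$, and let $j$ pay $\rho$ to each other agent with a nonzero trade. Otherwise return zero trades and payments.

The algorithm needs no bound on prices or curvature as input. Agents with zero trade pay nothing, so each payment can be written as an individual price for the agent's trade, as in [1].

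*4) Optimality for any number of agents and periods:* We first show that calibration succeeds. We then show that the price error shrinks geometrically and that the stopping test is sound.

**Lemma 1** (Calibration). *For generic $\zeta$, the doubling stops with $G\le\bar\pi\le4G$. If the batteries of the $q$-agents are ideal, then every strictly decreasing $\zeta$ is generic, and $2T+1$ further rounds determine all the sets $Y_k$. If these batteries are static, two further rounds suffice.*

**Proof:** The supply $y_k$ is the same at all multiples of $\zeta$. The replies at $\lambda\zeta$ and $2\lambda\zeta$ therefore agree exactly when $h_k(\lambda\zeta)=h_k(2\lambda\zeta)$ for all $k$. This holds exactly when these demands are zero. It implies $g_{k,t}(0)\le2\lambda$ for all $k,t$, and it is implied by $\lambda\ge G$. The initial $\lambda$ is at most $G$ and at least every $g_{v,t}(0)$, so $G\le\bar\pi\le4G$. The other claims are proved in the Appendix. $\square$

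**Lemma 2** (Halving of the price error). *If some optimal price is within $\delta$ of $\pi$, then some optimal price is within $\delta/2$ of any solution $x$ of (4).*

**Proof:** Put $\kappa=e^{\delta/2}$ and $f=b+h_v(x)$. Each $\varphi_{v,t}$ is differentiable and $R$ is convex. By the optimality condition of (4), $x$ also minimizes $R(x')-f\cdot x'$ over the box $\pi/\kappa\le x'\le\kappa\pi$. Let $\pi^\star$ be optimal with $\kappa^{-2}\pi\le\pi^\star\le\kappa^2\pi$. We move $\pi^\star$ toward $x$ in two steps.

First let $\pi'=\pi^\star\vee(x/\kappa)$ and $\xi=(x-\kappa\pi^\star)^+$. If $\xi_t>0$, then $\pi^\star_t<\pi'_t=x_t/\kappa\le\min\{\pi_t,x_t\}$. Demands are nonincreasing, so

$$
f_t\le D_t(\pi')\le D^\star_t\qquad\text{whenever }\xi_t>0. \tag{6}
$$

The point $x-\xi=x\wedge\kappa\pi^\star$ lies in the box, because $\kappa\pi^\star\ge\pi/\kappa$. Hence

$$
f\cdot\xi\ \ge\ R(x)-R(x\wedge\kappa\pi^\star)\ \ge\ R(x\vee\kappa\pi^\star)-R(\kappa\pi^\star)\ \ge\ D^\star\cdot\xi. \tag{7}
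$$

The first inequality is the minimality of $x$, and the second is (2). The third uses $D^\star\in Y$ and $R(\kappa\pi^\star)=\kappa\pi^\star\cdot D^\star$.

Together, (6) and (7) force equality throughout both. Thus $D(\pi')=D^\star$. Since $x\vee\kappa\pi^\star=\kappa\pi'$, also $R(\kappa\pi')=\kappa\pi'\cdot D^\star$. So $\pi'$ is optimal, and $x/\kappa\le\pi'\le\kappa^2\pi$.

Next let $\pi''=\pi'\wedge\kappa x$ and $\xi=(\pi'/\kappa-x)^+$. If $\xi_t>0$, then $\pi'_t>\pi''_t=\kappa x_t\ge\max\{\pi_t,x_t\}$, so $f_t\ge D_t(\pi'')\ge D^\star_t$. The point $x+\xi=x\vee(\pi'/\kappa)$ lies in the box. The same three facts give

$$
f\cdot\xi\ \le\ R(x\vee(\pi'/\kappa))-R(x)\ \le\ R(\pi'/\kappa)-R(x\wedge(\pi'/\kappa))\ \le\ D^\star\cdot\xi .
$$

Again equality holds throughout. Thus $D(\pi'')=D^\star$ and $R(\pi''/\kappa)=\pi''\cdot D^\star/\kappa$. So $\pi''$ is optimal, and $x/\kappa\le\pi''\le\kappa x$. $\square$

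For the bound on the number of rounds, we use strong concavity on the relevant range: for some $\mu>0$ and all $n,t$,

$$
g_{n,t}(d)-g_{n,t}(d')\ge\mu(d'-d)\qquad\text{for }0\le d\le d'\le2E. \tag{8}
$$

**Lemma 3** (Termination). *In every iteration, some optimal price is within $\delta$ of $\pi$. The test (5) holds after finitely many iterations. If (8) holds and $\varepsilon\le E$, it holds after $O(\log(NTX))$ iterations, where $X=G/(\mu\varepsilon)$.*

**Proof:** The first claim holds initially by Remark 3 and Lemma 1. Lemma 2 preserves it, since $\delta/2+\delta/6=2\delta/3$.

Let $K=\bar\pi/\underline\pi$, so that the initial $\delta$ is $\ln K$. An iteration changes each $\ln\pi_t$ by at most $2\delta/3$, and these changes sum to at most $2\ln K$. All prices $\pi$ therefore lie in $[\underline\pi K^{-2},\bar\pi K^2]^T$, and $\|\pi\|_1/\min_t\pi_t\le TK^5$. Demands are uniformly continuous on compact sets of positive prices. Hence $w\to0$ as $\delta\to0$, and (5) eventually holds.

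Now assume (8) and $\varepsilon\le E$. Then $\underline\pi\ge\mu E$ and $G\ge2\mu E$. It follows that $X\ge2$, $K\le4X$ and $E\le\varepsilon X/2$. Each $\bar h_{n,t}$ is $(1/\mu)$-Lipschitz and vanishes above $G$, so

$$
|\bar h_{n,t}(x)-\bar h_{n,t}(x')|\le(G/\mu)\,|\ln(x/x')|.
$$

Thus $w\le2NTX\varepsilon\sqrt\delta$, and the sum in (5) is at most $7000N^3TX^6\varepsilon\sqrt\delta$. Since $\delta\le(2/3)^{i-1}\ln(4X)$ in iteration $i$, the bound follows. $\square$

**Lemma 4** (Settlement). *The returned trades are those of a dispatch with $\sum_{n,t}|d_{n,t}-d^\star_{n,t}|\le\varepsilon$. The payments sum to zero, and no agent is worse off than without trade.*

**Proof:** Let $\pi^\star$ be an optimal price within $\delta\le1$ of $\pi$. Since $d^\star_n=\bar h_n(\pi^\star)$, an optimal dispatch is feasible for the linear program in the settlement. The chosen dispatch therefore exists and has $\pi\cdot\sum_nd_n\ge\pi\cdot D^\star$. As $\delta\le\sqrt\delta$, both $d_{n,t}$ and $d^\star_{n,t}$ lie in

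$$
I_{n,t}=\big[\bar h_{n,t}(e^{\sqrt\delta}\pi_t),\ \bar h_{n,t}(e^{-\sqrt\delta}\pi_t)\big].
$$

The lengths of these intervals sum to $w$, so $\|d-d^\star\|_1\le w\le\varepsilon$.

For a plan $(d_n,y_n)\in[0,E]^T\times Y_n$, define the *regret* as the amount by which $U_n(d_n)-\pi\cdot d_n+\pi\cdot y_n$ falls short of its maximum over such plans. The regret is a sum of nonnegative terms: one consumption term for each period, and the supply term $R_n(\pi)-\pi\cdot y_n$. Let $\ell_n$ be the regret of the chosen dispatch. We claim that

$$
\sum_n\ell_n\le\rho. \tag{9}
$$

By continuity, $d_{n,t}=\bar h_{n,t}(u)$ for some $u$ with $|u-\pi_t|\le(e^\delta-1)\pi_t\le2\delta\pi_t$. So $d_{n,t}$ maximizes $U_{n,t}(d)-ud$ on $[0,E]$, and its consumption term is at most $2\delta\pi_tE$.

For the supply terms, let $y$ maximize $\pi\cdot y$ over $Y$. From $\pi\cdot y\ge0$ and $y_t\le E$ we get $\sum_t\pi_t|y_t|\le2E\|\pi\|_1$. Also $\pi^\star\cdot(y-D^\star)\le0$. The supply terms therefore sum to

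$$
R(\pi)-\pi\cdot\sum_nd_n\le\pi\cdot(y-D^\star)\le(\pi-\pi^\star)\cdot(y-D^\star)\le6\delta E\|\pi\|_1 .
$$

Since $2N+6\le5N$, this proves (9).

Let $d^0_n$ be the consumption that attains $V_n(0)$. It lies in $Y_n\subseteq Y$, so $d^0_{n,t}\le E$. Let $\ell^0_n$ be the regret of the plan $(d^0_n,d^0_n)$. The gain from trading at price $\pi$ satisfies

$$
\Gamma_n:=V_n(q_n)-\pi\cdot q_n-V_n(0)\ \ge\ \ell^0_n-\ell_n\ \ge\ -\rho. \tag{10}
$$

Suppose that some agent $j$ says yes. Then $\Gamma_j\ge N\rho$, which covers its transfers. By (10), a transfer of $\rho$ compensates each other trading agent. An agent with $q_n=0$ has $\Gamma_n=0$. Payments balance because $\sum_nq_n=0$.

Suppose instead that all agents say no. Then (9) and (10) give $\sum_n\ell^0_n\le(N^2+1)\rho$. On $[0,E]\setminus I_{n,t}$, the function $U_{n,t}(d)-\pi_td$ decreases away from $I_{n,t}$ at a rate of at least $(1-e^{-\sqrt\delta})\pi_t\ge\sqrt\delta\,\pi_t/2$. The distances of the $d^0_{n,t}$ from their intervals thus sum to at most

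$$
\frac{2(N^2+1)\rho}{\sqrt\delta\,\min_t\pi_t}\le13N^3E\sqrt\delta\,\frac{\|\pi\|_1}{\min_t\pi_t}.
$$

By (5), $\|d^0-d^\star\|_1\le\varepsilon$. The no-trade dispatch therefore has all the stated properties. $\square$

**Lemma 5** (From consumption to trades). *Suppose that all batteries are ideal. For every dispatch, some optimal dispatch satisfies $|q_{n,t}-q^\star_{n,t}|\le\|d-d^\star\|_1$ for all $n,t$.*

**Proof:** Form a network with a root, a market node for each $t$, and an agent node and a battery node for each $(n,t)$. The agent node receives the fixed solar output from the root, $q_{n,t}$ from the market node, and a flow in $[-P_t,P_t]$ from its battery node. It sends consumption and disposal to the root on two arcs with nonnegative flow. Successive battery nodes are joined by arcs carrying $s_t\in[0,S_t]$. The root supplies $s_0$ and receives $s_T$. Dispatches correspond to feasible circulations.

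Subtract the given circulation from an optimal one. The difference is a sum of simple cycle flows that agree with it in sign on every arc [15]. Add to the given circulation only those cycles that use a consumption arc. On every arc the resulting flow lies between two feasible flows, so it is feasible. Its consumption is $d^\star$, so it is optimal. By sign agreement, the weights of the added cycles sum to at most $\|d-d^\star\|_1$, which bounds the change on each arc. $\square$

**Theorem 6** (Optimality of Algorithm 1). *Let $N\ge2$, $T\ge1$ and $\varepsilon>0$, and let Assumption 1 hold. Suppose that the $q$-agents have ideal batteries, or that they post their export sets. Then Algorithm 1 stops after finitely many rounds, and the following hold.*

*(i) The trades are feasible, the payments sum to zero, and no agent is worse off than without trade.*

*(ii) The trades are those of a dispatch with $\|d-d^\star\|_1\le\varepsilon$, and welfare is within $G\varepsilon$ of the optimum. If all batteries are ideal, the trades are within $\varepsilon$ of those of an optimal dispatch, for every agent and period.*

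*(iii) Suppose that (8) holds and $\varepsilon\le E$. If the batteries of the $q$-agents are static or their export sets are posted, the number of rounds is*

$$
O\Big(\log\frac{NTG}{\mu\varepsilon}\Big),
$$

*with an absolute constant. For time-varying ideal batteries, at most $2T$ more rounds are needed.*

**Proof:** Lemmas 1 and 3 give termination. Lemmas 4 and 5 give (i) and (ii), where the welfare bound uses $0<g_{n,t}\le G$. For (iii), the doubling starts from $\lambda\ge2\mu E$ and so takes $O(\log X)$ rounds. Lemma 1 counts the rest of the calibration. Each of the $O(\log(NTX))$ iterations takes three rounds, and the settlement takes three. $\square$

For $N=2$ and $T=1$, part (ii) is the guarantee of [1, Theorem 6].

## IV. A Lower Bound on the Number of Rounds

We now show that the dependence on $G/(\mu\varepsilon)$ in Theorem 6 cannot be improved by more than a constant factor. Consider any deterministic negotiation in which, in each round, $v$ may ask each $q$-agent two questions. The first is its best quantity at some price, with or without a step limit. The second is whether it prefers some trade and payment to no trade. The questions may differ between agents and depend on all earlier replies. This class contains Algorithm 1 and the iteration of [1]. The proof uses a fooling set [16] and a resisting oracle [17].

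**Theorem 7** (Necessary number of rounds). *Let $G\ge8\mu E$ and $\varepsilon<E/4$. Consider three agents, one period and no batteries, where $v$ owns all the solar output $E$. Suppose that a negotiation of the above type uses at most $L$ rounds and returns trades within $\varepsilon$ of the optimum, for all utilities that satisfy Assumption 1, (8) and $g_n(0)\le G$. Then*

$$
L\ge\max\Big\{\log_{36}\Big(\Big\lfloor\frac{G}{4\mu E}\Big\rfloor-1\Big),\ \log_{50}\frac{E}{48\varepsilon}\Big\}.
$$

*In particular, $L=\Omega(\log(G/\mu\varepsilon))$ as $G/(\mu\varepsilon)\to\infty$.*

**Proof:** In this setting a step-limited reply at a positive price is determined by $h_k(\pi)$. At a nonpositive price it does not depend on the utility. We may therefore let the first question reveal $h_k(\pi)$. Marginal utilities specified only on $[0,2E]$ are continued by a fixed tail that satisfies Assumption 1.

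*First bound.* Let $g_v(d)=3\mu E-\mu d$ on $[0,2E]$, and let $M=\lfloor G/(4\mu E)\rfloor$. A $q$-agent of type $j\in\{1,\dots,M\}$ has $\omega=4j\mu E$ and demand

$$
h(\pi)=\begin{cases}2E+\mu E^2/\pi,&\pi\le\mu E,\\ \min\{(\omega-\pi)^+/\mu,\ 2E+\mu E^2/\pi\},&\pi>\mu E.\end{cases}
$$

Its marginal utility is $\omega-\mu d$ on $[0,2E]$, and it satisfies all the hypotheses.

At a given price, the types give at most three different demands. Indeed, all types agree if $\pi\le\mu E$. Otherwise the types with $\omega\le\pi$ agree, those with $\omega\ge\pi+3\mu E$ agree, and at most one type lies between. Counting the second question and both $q$-agents, a round has at most $36$ outcomes.

At the optimum, agent $1$ receives $E$ if its type is higher than that of agent $2$, and at most $E/2$ otherwise. Suppose that the type pairs $(j+1,j)$ and $(j'+1,j')$, with $j<j'$, produce the same transcript. Each reply depends only on the question and the respondent's type, so $(j+1,j')$ produces that transcript too. The optimal trades of agent $1$ for $(j+1,j)$ and $(j+1,j')$ differ by at least $E/2>2\varepsilon$, a contradiction. Hence $36^L\ge M-1$.

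*Second bound.* On $[0,2E]$, let $g_2(d)=3\mu E-\mu d$ and $g_v(d)=G-3\mu d$, and start with $g_1=g_v$. Agent $2$ receives nothing at the optimum, and the optimal trade $c$ of agent $1$ solves $g_1(c)=g_v(E-c)$. We modify $g_1$ after each question. Throughout, $g_1$ has slope at most $-\mu$ on $[0,2E]$, and slope exactly $-3\mu$ on an interval $[c-r,c+r]$. Initially $c=r=E/2$.

Let $\psi$ be even and piecewise linear, with the values $\frac14,\frac14,0,-\frac18,0$ at $0,\frac18,\frac14,\frac58,1$, and zero beyond $1$. Its integral is zero and its slopes have magnitude at most $2$. For $j\in\{-1,0,1\}$, consider adding $j\mu r\,\psi((d-c)/r)$ to $g_1$. The slope remains at most $-\mu$, and the optimum moves to $c_j=c+jr/24$. The new function has slope $-3\mu$ on $I_j=[c_j-r/50,\,c_j+r/50]$.

The three intervals $I_j$ are disjoint. So are their images under the respective new functions, which have half-length $3\mu r/50$ and centers $3\mu r/24$ apart. Given the price $\pi$ and the trade $q'$ in the current questions to agent $1$, we can thus choose $j$ with $q'\notin I_j$ and with $\pi$ outside the image of $I_j$. We make this modification, answer according to it, and continue on $I_j$.

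Later modifications are supported in $I_j$, preserve monotonicity and have zero integral. They change neither $h_1(\pi)$ nor $V_1(q')-V_1(0)$, so all earlier answers remain correct.

After $L$ rounds, $r=50^{-L}E/2$. The two further modifications $j=\pm1$ are both consistent with the transcript, and their optima differ by $r/12$. Hence $r/12\le2\varepsilon$, which is the second bound.

The last claim follows because $G/(\mu\varepsilon)$ is the product of $G/(\mu E)$ and $E/\varepsilon$. $\square$

## V. Conclusions

We have extended the optimality guarantee of [1] from two agents and one period to any number of agents and periods with lossless storage. The original iteration does not have this guarantee. It is obtained by limiting price steps instead of quantity steps and settling all trades together. For strongly concave utilities and static batteries, the number of rounds is $O(\log(NTG/\mu\varepsilon))$. No deterministic negotiation with the same messages can improve the order of its dependence on $G/(\mu\varepsilon)$.

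Several limitations remain. First, the $\pi$-agent learns the export sets of its peers and solves a problem involving all of them, so it has a more central role than in [1]. Second, lossy batteries require posted constraints, and for them our accuracy guarantee concerns consumption and welfare. Third, we do not know whether the additive terms $\log(NT)$ and $2T$ are necessary. Finally, the analysis assumes exact replies and price-taking behavior, omits network constraints, and has not been tested in simulation.

## Appendix: Recovering the Export Set of an Ideal Battery

Here we complete the proof of Lemma 1. We fix a $q$-agent and omit its index. All $q$-agents can be probed with the same prices.

A feasible trajectory $s$ gives the export $y_t=\bar P^s_t+s_{t-1}-s_t$. With $\pi_{T+1}=0$, its revenue is a constant plus $\sum_{t=1}^T(\pi_{t+1}-\pi_t)s_t$. For strictly decreasing positive prices, the unique maximizer is the least trajectory $a$. Such prices are therefore generic, and the last reply in the doubling phase is $-y^a$.

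Suppose that $s_T>a_T$, and let $t\ge0$ be the last index with $s_t=a_t$. Lower all later states by $\min_{\tau>t}(s_\tau-a_\tau)$. The new trajectory is still at least $a$, and its discharge in period $t+1$ is at most $a_t-a_{t+1}$, so it is feasible. The export in period $t+1$ increases and the others are unchanged. Repeating this step shows that every export is dominated by one with $s_T=a_T$, and that every maximizer at positive prices has $s_T=a_T$.

Let $Z$ be the set of differences $z=s-a$ over feasible trajectories with $s_T=a_T$. Then $z_0=z_T=0$, and the agent's export set is

$$
\{y:\ y_t\le y^a_t+z_{t-1}-z_t\text{ for all }t,\text{ for some }z\in Z\}.
$$

At prices of at least $\bar\pi$, consumption is zero. The reply then reveals a maximizer over $Z$ of

$$
\sum_{t=1}^{T-1}(\pi_{t+1}-\pi_t)z_t. \tag{11}
$$

The set $Z$ is defined by bounds on the $z_t$ and on the increments $z_t-z_{t-1}$. It is closed under $\vee$, so it has a least element $0$ and a greatest element $\bar z$. A strictly increasing price reveals $\bar z$.

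*Time-varying ratings.* A price that is constant except for a higher value in period $t$ reveals the smallest increment $z_t-z_{t-1}$ on $Z$. A lower value in period $t$ reveals the largest. Replacing the defining bounds of $Z$ by the attained extremes does not change the set. Thus $2T+1$ rounds determine $Z$.

*Static ratings.* Replacing $P$ by $\min\{P,S\}$ changes nothing, so assume $P\le S$. If $T=1$ or $P=0$, then $\bar z=0$ and $Z=\{0\}$. Otherwise $a_t=(s_0-tP)^+$. With $c_t=\min\{P,(tP-s_0)^+\}$, the power constraints read

$$
-c_t\le z_t-z_{t-1}\le2P-c_t. \tag{12}
$$

For $t=1$ and $t=T$ these involve one variable and follow from $0\le z\le\bar z$. So $Z$ is described by $0\le z\le\bar z$ and (12) for $2\le t\le T-1$.

In the second round, announce prices with $\pi_2>\dots>\pi_T>\pi_1\ge\bar\pi$. For fixed $z_1\in[0,\bar z_1]$, the objective (11) is uniquely maximized by the least feasible continuation, $z_t=(z_1-c_2-\dots-c_t)^+$. The resulting value increases in $z_1$ with slope at least $\pi_T-\pi_1>0$. The reply therefore reveals

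$$
u_t=(\bar z_1-c_2-\dots-c_t)^+,\qquad t\ge1 .
$$

Set $\hat P=\bar z_{T-1}$. For $t\ge2$, set $\hat c_t=0$ before the first strict decrease of $u$, let $\hat c_t$ be the size of that decrease when it occurs, and set $\hat c_t=\hat P$ afterwards. We check that using $\hat P$ and $\hat c$ in (12) describes $Z$.

Suppose first that $s_0\le(T-1)P$. The greatest trajectory ending at $a_T=0$ is $\min\{S,\,s_0+tP,\,(T-t)P\}$. Hence $\bar z_{T-1}=P$ and

$$
\bar z_1\ge\max\{P,s_0\}-(s_0-P)^+=P.
$$

The sequence $c_2,\dots,c_T$ consists of zeros, then one value in $(0,P]$, then values equal to $P$. Since $u_1\ge P$, the first decrease of $u$ equals that one value. Thus $\hat P=P$ and $\hat c_t=c_t$ for $t\ge2$.

Suppose instead that $s_0>(T-1)P$. Then $c_t=\hat c_t=0$ for $2\le t\le T-1$, and $\bar z$ is nondecreasing up to $T-1$. Every increment of a vector with $0\le z\le\bar z$ is at most $\bar z_{T-1}=\hat P\le c_T\le P$. The upper bounds in (12) are therefore redundant with either $P$ or $\hat P$, and the two descriptions agree. $\square$
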